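\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[paper=letterpaper,margin=1in]{geometry}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{{\bf Derandomizing Double Greedy Without Linear Programs\\ or Probabilities}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Buchbinder and Feldman proved that the optimal approximation ratio of $1/2$ for unconstrained submodular maximization can be attained deterministically with $O(n^2)$ value oracle queries. Their algorithm stores a distribution over states of the double greedy algorithm, and keeps its support small by finding a sparse solution of a linear program for every element.

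We give an elementary proof of this theorem that needs neither the distribution nor the linear program. We run $O(n)$ unweighted copies of double greedy side by side. For each element, the copies that have no clear choice are sorted by the ratio of their two marginal gains. A prefix of them accepts the element and the others reject it. Each such step has a small rounding error, and guessing the status of a single element pays for all the errors together.
\end{abstract}

\section{Introduction}

Many of the best algorithms for submodular maximization were first found in a randomized form. Their deterministic counterparts, where they exist, tend to be more involved. In this paper we show that for the most basic problem of the area, very little is needed to remove the randomness.

Let $\cN$ be a ground set of $n\geq 1$ elements. A function $f\colon 2^{\cN}\to\mathbb{R}$ is \emph{submodular} if $f(S\cup\{u\})-f(S)\geq f(T\cup\{u\})-f(T)$ whenever $S\subseteq T\subseteq\cN$ and $u\in\cN\setminus T$. In \emph{unconstrained submodular maximization} we are given a non-negative submodular function $f$, and look for a set of maximum value. Max-Cut and Max-DiCut are special cases. The function is available through a value oracle, which answers a query $S$ with $f(S)$.

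The randomized double greedy algorithm of Buchbinder, Feldman, Naor and Schwartz~\cite{BFNS} has an approximation ratio of $1/2$ for this problem, and any larger constant requires exponentially many queries~\cite{FMV}. The main theorem of Buchbinder and Feldman~\cite{BF} states that a deterministic algorithm can achieve the same ratio.

\subsection{Our results}

We give a new, self-contained proof of that theorem, with the same ratio and the same query bound.

\begin{theorem}[{\cite[Theorem 1.1]{BF}}]\label{thm:main}
Given a non-negative submodular function $f$, a set of value at least $\frac12\max_{S\subseteq\cN}f(S)$ can be found {\bf deterministically}, in polynomial time, using $O(n^2)$ value oracle queries.
\end{theorem}

The proof adds two ideas to the standard potential function of double greedy.

The first idea is a threshold rule. A copy of double greedy that accepts an element gains some amount $a$ and risks losing $2b$, while a copy that rejects it gains $b$ and risks losing $2a$. Only one of the two decisions disagrees with the optimal solution, so among many copies only one side actually pays. We sort the copies by $a/b$, and cut the list where the total risks of the two sides meet. If $r$ is the ratio at the cut, then the inequality $r+1/r\geq 2$ shows that the total gain covers either risk, up to the contribution of one copy.

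The second idea is to tolerate this error. Its size does not grow with the number of copies. In contrast, deciding one suitable element correctly in advance gives a surplus to \emph{every} copy. With $6n$ copies the surplus covers the errors of all the iterations.

\subsection{Previous Results}

Feige, Mirrokni and Vondr\'ak~\cite{FMV} obtained a deterministic $(1/3-\varepsilon)$-approximation by local search. Double greedy was introduced in~\cite{BFNS}, where its deterministic version is shown to have a ratio of $1/3$. The states, the potential function and Lemma~\ref{lem:decision} below all come from that analysis.

The work closest to ours is~\cite{BF}. We take from it the idea of handling many states together, and requiring the gains to cover the losses only in total. The proof in~\cite{BF} assigns probabilities to the states and describes the admissible ways of splitting them by a linear program. It shows that the program is feasible by checking the probabilities of the randomized algorithm, and then bounds the growth of the support using an extreme point. An appendix of~\cite{BF} avoids an LP solver by rewriting the program as a fractional knapsack problem with signed values and sizes. That procedure also sorts by a ratio, and it splits only one state, but its correctness still rests on the feasibility of the program. A recent weighted version by Chen, Lin, Sun and Zhang~\cite[Section 3.3]{CLSZ} follows the same plan, and sparsifies the solution by moving along nullspace directions. Our proof has no counterpart of the feasibility step or the sparsification step, and it never splits or weights a state. The paper~\cite{BF} also has a separate result on cardinality constraints, which we do not treat.

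Several of our ingredients have relatives elsewhere. Buchbinder, Feldman and Garg~\cite{BFG} derandomized a greedy algorithm for matroids using a fixed number of parallel solutions coordinated by matchings. Roughgarden and Wang~\cite{RW} balanced the two risks of double greedy across the rounds of an online problem, using randomization. Qi~\cite{Qi} studied deterministic double greedy with a fixed bias between the two gains. Sorting by a ratio and cutting where two sums meet is the idea behind the adjusted winner procedure for fair division~\cite{BT}. Finally, guessing large elements in order to pay for a rounding error is familiar from knapsack problems (see, e.g.,~\cite{Svi}).

\section{Additional Notation}

We abbreviate $S\cup\{u\}$ to $S+u$ and $S\setminus\{u\}$ to $S-u$, and write $f(u\mid S)=f(S+u)-f(S)$. The indicator $\one[\cdot]$ is $1$ if its argument holds and $0$ otherwise.

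A \emph{state} is a pair $(X,Y)$ with $X\subseteq Y\subseteq\cN$. For an element $u\in Y\setminus X$, \emph{accepting} $u$ changes the state to $(X+u,Y)$, and \emph{rejecting} $u$ changes it to $(X,Y-u)$. The \emph{gains} of these two decisions are, respectively,
\[
a=f(X+u)-f(X)\qquad\text{and}\qquad b=f(Y-u)-f(Y)\enspace.
\]

\section{Unconstrained Submodular Maximization}

We prove Theorem~\ref{thm:main} by analyzing Algorithm~\ref{alg:main}. The algorithm makes two \emph{runs}, one for each decision on a special element $v$. A run consists of one \emph{iteration} for each of the other elements.

\begin{algorithm}[ht]
\caption{\textsf{Sorted Double Greedy}$(f)$}\label{alg:main}
Choose $v\in\cN$ maximizing $\min\{f(\{v\}),f(\cN-v)\}$, and denote this maximum by $\mu$.\\
\For{each of the two initial states $(\{v\},\cN)$ and $(\varnothing,\cN-v)$}
{
  Create $m=6n$ copies of the initial state.\\
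  \For{each $u\in\cN-v$}
  {
    Compute the gains $a$ and $b$ of $u$ in every copy.\\
    Accept $u$ in every copy with $a\geq 2b$, and reject it in every other copy with $b\geq 2a$.\label{line:clear}\\
    Number the remaining copies $1,\dotsc,t$ so that $a_1/b_1\geq\dotsb\geq a_t/b_t$.\label{line:sort}\\
    Let $k\in\{0,\dotsc,t\}$ be minimal such that $b_1+\dotsb+b_k\geq a_{k+1}+\dotsb+a_t$.\\
    Accept $u$ in copies $1,\dotsc,k$, and reject it in copies $k+1,\dotsc,t$.
  }
}
\Return{the best set $X$ among the $2m$ final states $(X,X)$.}
\end{algorithm}

The index $k$ exists because $k=t$ satisfies the required inequality. The next observation shows, among other things, that the ratios on Line~\ref{line:sort} are well defined.

\begin{observation}\label{obs:gains}
Let $a$ and $b$ be the gains of an element $u\in Y\setminus X$ in a state $(X,Y)$.
\begin{enumerate}
\item If $X\subseteq S\subseteq Y-u$, then $a\geq f(u\mid S)\geq -b$. In particular, $a+b\geq0$.\label{item:between}
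\item $\min\{a,b\}\leq\mu$.\label{item:min}
\item If $a<2b$ and $b<2a$, then $a,b>0$ and $a+b\leq3\mu$.\label{item:close}
\end{enumerate}
\end{observation}

\begin{proof}
For $X\subseteq S\subseteq Y-u$ we have
\[
f(\{u\})\geq f(u\mid\varnothing)\geq a\geq f(u\mid S)\geq -b\geq f(u\mid\cN-u)\geq -f(\cN-u)\enspace,
\]
where the two outer inequalities use non-negativity and the others use submodularity. This gives item~\ref{item:between}, and also $\min\{a,b\}\leq\min\{f(\{u\}),f(\cN-u)\}\leq\mu$. Under the assumption of item~\ref{item:close} we have $a<4a$ and $b<4b$, so both gains are positive, and $a+b<3\min\{a,b\}\leq3\mu$.
\end{proof}

Fix an optimal set $OPT$. For a state $(X,Y)$, let $OPT(X,Y)=(OPT\cup X)\cap Y$, and define the \emph{potential}
\[
\Phi(X,Y)=f(X)+f(Y)+2f(OPT(X,Y))\enspace.
\]
The effect of one decision on the potential is known from~\cite{BFNS}. We include the short proof.

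\begin{lemma}\label{lem:decision}
Accepting $u$ adds at least $a-2b\cdot\one[u\notin OPT]$ to the potential of a state, and rejecting $u$ adds at least $b-2a\cdot\one[u\in OPT]$.
\end{lemma}

\begin{proof}
Item~\ref{item:between} of Observation~\ref{obs:gains} applies to $S=OPT(X,Y)-u$. Accepting $u$ adds $a$ to $f(X)$. It affects $OPT(X,Y)$ only if $u\notin OPT$, and then this set changes from $S$ to $S+u$, which adds $f(u\mid S)\geq-b$ to its value. Rejecting $u$ adds $b$ to $f(Y)$. It affects $OPT(X,Y)$ only if $u\in OPT$, and then this set changes from $S+u$ to $S$, which adds $-f(u\mid S)\geq-a$ to its value.
\end{proof}

Our main lemma bounds the error of an iteration by a quantity that does not depend on $m$.

\begin{lemma}\label{lem:iteration}
An iteration of Algorithm~\ref{alg:main} decreases the total potential of the $m$ copies by at most $6\mu$.
\end{lemma}

\begin{proof}
A copy that accepts $u$ on Line~\ref{line:clear} has $a\geq\max\{2b,-b\}\geq0$, so by Lemma~\ref{lem:decision} its potential does not decrease. The same holds, symmetrically, for a copy that rejects $u$ on this line. It remains to consider copies $1,\dotsc,t$, and we may assume $t\geq1$. Their gains are positive, and hence $k\geq1$. Let
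\[
B=b_1+\dotsb+b_k\enspace,\qquad A=a_{k+1}+\dotsb+a_t\enspace,\qquad r=a_k/b_k\enspace.
\]
The choice of $k$ gives $B\geq A$, and its minimality gives $B-b_k<A+a_k$. Thus, $B-A\leq3\mu$ by item~\ref{item:close} of Observation~\ref{obs:gains}. Because the copies are sorted, their total gain is
\[
\sum_{j\leq k}a_j+\sum_{j>k}b_j\;\geq\; rB+\frac{A}{r}\;\geq\;\Bigl(r+\frac1r\Bigr)A\;\geq\;2A\enspace.
\]
The terms subtracted in Lemma~\ref{lem:decision} sum to $2B$ if $u\notin OPT$, and to $2A\leq2B$ if $u\in OPT$. In both cases the change in the total potential is at least $2A-2B\geq-6\mu$.
\end{proof}

Theorem~\ref{thm:main} follows by summing over the iterations.

\begin{theorem}\label{thm:algorithm}
Algorithm~\ref{alg:main} returns a set of value at least $f(OPT)/2$. It uses $O(n^2)$ value oracle queries and $O(n^2\log n)$ arithmetic operations and comparisons.
\end{theorem}

\begin{proof}
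Consider the run that starts from $(\{v\},\cN)$ if $v\in OPT$, and from $(\varnothing,\cN-v)$ otherwise. Its initial state has $OPT(X,Y)=OPT$. It also has $f(X)+f(Y)\geq\mu$, since $f$ is non-negative and both $f(\{v\})$ and $f(\cN-v)$ are at least $\mu$. Hence, every copy starts with a potential of at least $2f(OPT)+\mu$. The $j$-th copy ends in a state $(X_j,X_j)$, whose potential is $4f(X_j)$. By Lemma~\ref{lem:iteration},
\begin{equation}\label{eq:final}
\frac1m\sum_{j=1}^m4f(X_j)\;\geq\;2f(OPT)+\mu-\frac{6\mu n}{m}\enspace.
\end{equation}
For $m=6n$ the right hand side is $2f(OPT)$, and so $f(X_j)\geq f(OPT)/2$ for some $j$.

Choosing $v$ and choosing the output take $O(n)$ queries and comparisons. Each of the $2(n-1)$ iterations makes $O(m)=O(n)$ queries, and then sorts and scans at most $m$ copies.
\end{proof}

\subsection{Variants of Algorithm~\ref{alg:main}}

The proof of Theorem~\ref{thm:main} is now complete. We record three by-products of the argument.

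\paragraph{A ratio slightly above $1/2$.}
Take $m=12n$, and let $V$ be the average of the values $f(X_j)$ in the run considered above. Inequality~\eqref{eq:final} becomes $4V\geq2f(OPT)+\mu/2$. A copy that accepts an element with $b>0$ has $b\leq2\min\{a,b\}\leq2\mu$, and symmetrically for rejection. By the proof of Lemma~\ref{lem:decision}, no decision lowers $f(OPT(X,Y))$ by more than $2\mu$, and so $V\geq f(OPT)-2n\mu$. Adding this to $4n$ times the previous bound gives $(16n+1)V\geq(8n+1)f(OPT)$. The ratio is therefore at least $\frac12+\frac1{32n+2}$, still with $O(n^2)$ queries.

\paragraph{The additive term.}
The analysis in~\cite{BF} yields the value $f(OPT)/2+(f(\varnothing)+f(\cN))/4$. To match it, choose $v$ to maximize the smaller of its two gains in the state $(\varnothing,\cN)$, and let $\mu$ be the larger of this maximum and $0$. Observation~\ref{obs:gains} still follows from the inner inequalities in its proof. The decision on $v$ that agrees with $OPT$ has a non-negative gain, by item~\ref{item:between} with $S=OPT-v$ and the optimality of $OPT$. This gain is thus at least $\mu$, and the initial potential is at least $f(\varnothing)+f(\cN)+2f(OPT)+\mu$. The rest of the proof is unchanged.

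\paragraph{Weights in place of the guess.}
The threshold rule can also replace the linear program within the weighted framework of~\cite{BF}. Start from one copy of $(\varnothing,\cN)$ of weight $1$, process all $n$ elements, and use weighted sums throughout. By the minimality of $k$, the amount $(B-A)/(a_k+b_k)\geq0$ is less than the weight of copy $k$. Move this much weight from copy $k$ to a duplicate that rejects $u$. This makes $A=B$, so the proof of Lemma~\ref{lem:iteration} shows that the weighted potential never decreases. Each iteration creates at most one copy, and we again get a ratio of $1/2$ with $O(n^2)$ queries.

\section{Conclusions}

We showed that sorting and a single two-way guess are enough to derandomize double greedy with no loss in the approximation ratio. Our algorithm uses a linear number of copies only because the surplus of one element has to pay for the errors of all the others. We do not know whether fewer copies suffice, or whether some other deterministic algorithm achieves the ratio $1/2$ with $o(n^2)$ queries.

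\end{document}
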